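# Estimation of the essential supremum of a conditional functional: a characterization and the exact optimal error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\theta$ be a real functional of probability distributions, such as the mean, a quantile, the variance or a treatment effect. Let $M$ be the essential supremum of $\theta$ over the conditional distributions of $Y$ given $X=x$. We determine the smallest asymptotic error with which $M$ can be estimated from an i.i.d. sample for all distributions of $(X,Y)$. It is exactly half the largest gap between $\theta$ and its closed quasiconvex envelope. The formula holds for every functional in every dominated model. It also holds in every shift-invariant model, dominated or not, if $\theta$ is uniformly continuous under shifts. In convex models of either kind, a universally consistent estimate therefore exists if and only if $\theta$ is lower semicontinuous and free of Simpson's paradox. For the regression function we obtain the exact integrability condition; $\mathbf E|Y|<\infty$ is not sufficient. For the largest conditional treatment effect, with an unknown propensity score in $[\eta,1-\eta]$, the optimal error is $1/2-\eta$.

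*AMS classification:* Primary 62G08; secondary 62G05, 62G20.

*Key words and phrases:* Conditional functional, essential supremum, quasiconvexity, Simpson's paradox, universal consistency.

## 1 Introduction

Suppose that we observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a random vector $(X,Y)$ in $\mathbb R^d\times\mathbb R^k$. Write $\mu$ for the law of $X$ and $Q_x$ for the conditional law of $Y$ given $X=x$. We fix three objects:

- a *model* $\mathcal Q$, which is any nonempty set of distributions on $\mathbb R^k$;
- a *functional* $\theta:\mathcal Q\to\mathbb R$;
- a measurable *moment function* $w:\mathbb R^k\to[0,\infty)$, integrable under each member of $\mathcal Q$. The choice $w=0$ is allowed.

Put $m_\theta(x)=\theta(Q_x)$. When $\theta$ is the mean, this is the regression function. The quantity of interest is

$$M:=\inf\{t\in\mathbb R:\ m_\theta(x)\le t\ \text{ for }\mu\text{-almost all }x\}.\tag{1}$$

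Let $\mathcal P$ be the class of **all** distributions of $(X,Y)$ for which $Q_x\in\mathcal Q$ almost everywhere, $\mathbf E\,w(Y)<\infty$ and $M<\infty$. We ask when there are estimates $\hat M_n$ with

$$\hat M_n\to M\quad a.s.\tag{2}$$

throughout $\mathcal P$. If there are none, we ask for the smallest $\rho$ such that

$$\limsup_{n\to\infty}|\hat M_n-M|\le\rho\quad a.s.\tag{3}$$

can be achieved throughout $\mathcal P$.

The classical route to (2) is to maximize a uniformly consistent estimate of $m_\theta$, which requires continuity assumptions. See Devroye (1978) for the mean, Enss et al. (2014) for maxima of quantiles, and Chernozhukov, Lee and Rosen (2013) for inference. Kohler, Krzyżak and Walk (2011) found that no continuity is needed for the mean. They proved (2) for every essentially bounded regression function under the condition $\mathbf E\{|Y|\log_+|Y|\}<\infty$. A related universal result for the essential infimum of a density ratio is due to Blanchard, Lee and Scott (2010). These results leave open which property of the mean is responsible, and whether $\mathbf E|Y|<\infty$ would suffice.

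General criteria for consistency go back to Le Cam and Schwartz (1960), whose condition involves all product measures and is hard to verify. Dembo and Peres (1994) gave a sufficient condition for consistent testing in terms of the weak topology, and showed that it is necessary for densities in $L_p$, $p>1$. Boeken et al. (2026) removed the density assumption by admitting only tests with open decision regions. For arbitrary measurable procedures in undominated models, which is the setting of distribution-free regression, the condition is not necessary. Nor do these criteria give the size of the error when consistency fails.

In this paper we show that the smallest $\rho$ in (3) is

$$\frac12\,\sup_{Q\in\mathcal Q}\big(\theta(Q)-\theta_*(Q)\big).$$

Here $\theta_*(Q)$ is the lowest level $t$ such that $Q$ is a limit of mixtures of distributions with $\theta\le t$. The supremum thus measures the largest Simpson reversal of which $\theta$ is capable. The formula covers all dominated models. It also covers all shift-equivariant and all shift-invariant functionals on any shift-invariant model, with no further regularity of $\theta$. The lower bound applies to all measurable estimates, even if $\mu$ is known and only convergence in probability is required.

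Several ingredients of the proof have a history. Separating convex hulls by tests is an idea of Le Cam and Kraft; see Larsson, Ramdas and Ruf (2026). Semicontinuity was linked to one-sided inference by Donoho (1988). Mixtures are hidden in a continuous covariate in Robins and Ritov (1997), Barber (2020) and Shah and Peters (2020). Remote point masses are the device of Bahadur and Savage (1956), and stagewise counterexamples appear in Dembo and Peres (1994) and Devroye and Lugosi (2002).

What allows us to dispense with domination is a dithering argument, in which a small random *function of the covariate* is added to the responses. Independent noise would smooth the conditional laws and could change $\theta$ completely. A function of the covariate only shifts them, and yet it makes every test continuous in the responses.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $Qf=\int f\,dQ$, and $P^n$ for the $n$-fold product of $P$. The point mass at $a$ is $\delta_a$, so $Q*\delta_a$ is $Q$ shifted by $a$. The set of finite mixtures of members of $\mathcal A$ is $co(\mathcal A)$. Put

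$$\|Q-R\|_{TV}=\sup\{Qf-Rf:\ f\text{ measurable},\ |f|\le1\}.$$

Restricting the supremum to functions with Lipschitz constant at most one gives $\|Q-R\|_{BL}$. This distance is separable and metrizes weak convergence (Dudley (2002), Chapter 11). The model is *dominated* if all its members have densities with respect to one $\sigma$-finite measure.

A *dyadic cube* is a set $\prod_{l=1}^d[i_l2^{-r},(i_l+1)2^{-r})$ with integers $i_l$ and $r\ge0$. The phrase *mod* $\mu$ means "outside a Borel set of $\mu$-measure zero", so no measurability of $\theta$ is needed. We write $M(P)$ when the distribution $P$ of $(X,Y)$ has to be specified.

### 1.2 Outline

Section 2 introduces the envelope and the estimate. Section 3 contains the main result and its consequences, and Section 4 the proofs.

## 2 Definition of the estimate

Let $\|\cdot\|$ be one of the two norms above, and put

$$\mathcal Q_t=\{Q\in\mathcal Q:\theta(Q)\le t\}.$$

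Call $Q\in\mathcal Q$ *reachable from level $t$* if there are $R_1,R_2,\ldots\in co(\mathcal Q_t)$ with

$$\|R_i-Q\|\to0\quad(i\to\infty)\qquad\text{and}\qquad\sup_iR_iw<\infty.\tag{4}$$

Define

$$\theta_*(Q):=\inf\{t:\ Q\text{ is reachable from level }t\},\qquad\Delta:=\sup_{Q\in\mathcal Q}\big(\theta(Q)-\theta_*(Q)\big).\tag{5}$$

Clearly $-\infty\le\theta_*\le\theta$. If $w=0$ and $\mathcal Q$ is convex, then $\theta_*$ is the largest lower semicontinuous quasiconvex minorant of $\theta$. When the norm matters we write $\Delta_{TV}$ and $\Delta_{BL}$. We always have $0\le\Delta_{TV}\le\Delta_{BL}\le\infty$.

A *certificate of level $t$* is a bounded measurable function $f:\mathbb R^k\to\mathbb R$ such that

$$Q'f\le Q'w\qquad\text{for all }Q'\in\mathcal Q_t.\tag{6}$$

**Lemma 1** *Let the norm be $\|\cdot\|_{BL}$, or let it be $\|\cdot\|_{TV}$ and let $\mathcal Q$ be dominated. For every $t$ there is a nonempty countable set $\mathcal F_t$ of certificates of level $t$ such that*

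$$\sup_{f\in\mathcal F_t}Qf=\infty\qquad\text{for all }Q\in\mathcal Q\text{ with }\theta_*(Q)>t.\tag{7}$$

Let $(t_j,g_j)_{j\ge1}$ enumerate all pairs $(t,g)$ in which $t$ is rational and

$$g(x,y)=\sum_{l=1}^r1_{C_l}(x)\,f_l(y)\tag{8}$$

with $r\ge1$, disjoint dyadic cubes $C_1,\dots,C_r$ and $f_1,\dots,f_r\in\mathcal F_t$. Let $G_j$ be the union of the cubes used for $g_j$, and let $h_j$ be the diameter of $G_j$. The index $j$ is *accepted at time $n$* if

$$j\le n,\qquad\sup|g_j|\le n^{1/4}\qquad\text{and}\qquad\frac1n\sum_{i=1}^ng_j(X_i,Y_i)>\frac1n\sum_{i=1}^nw(Y_i)+2.\tag{9}$$

For $\Delta<\infty$ our estimate is

$$\hat M_n:=L_n+\frac\Delta2,\qquad\text{where}\quad L_n:=\max\{t_j:\ j\text{ is accepted at time }n\}\tag{10}$$

and $\max\emptyset=-\infty$. To estimate a maximizer, let $J_n$ be the first accepted index that maximizes $t_j-h_j$, and let $\hat X_n$ be a fixed point of $G_{J_n}$. If no index is accepted, put $\hat X_n=0$.

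**Remark 1.** For the mean of a response in $[0,1]$ and $w=0$, one can take $\mathcal F_t=\{b\,(y-t)1_{[0,1]}(y):b\in\mathbb N\}$. Then (9) asks whether a weighted local average of the responses exceeds $t$ significantly. So $L_n$ is, roughly, the largest local average that is supported by enough data. This is the principle behind the estimate of Kohler, Krzyżak and Walk (2011). We make no attempt at computational efficiency.

## 3 Main result

We consider two alternative conditions.

**(S)** The model is shift-invariant, that is, $Q*\delta_a\in\mathcal Q$ for all $Q\in\mathcal Q$ and $a\in\mathbb R^k$. Moreover,

$$\sup_{Q\in\mathcal Q}|\theta(Q*\delta_a)-\theta(Q)|\to0\quad(a\to0)\qquad\text{and}\qquad\sup_{y\in\mathbb R^k,\,|a|\le1}\frac{w(y+a)}{1+w(y)}<\infty.$$

**(D)** The model is dominated.

The requirement on $\theta$ in (S) holds whenever $\theta(Q*\delta_a)=\theta(Q)$ or, for $k=1$, $\theta(Q*\delta_a)=\theta(Q)+a$. The requirement on $w$ holds for $0$, $|y|^p$, $|y|\log_+|y|$ and $e^{|y|}$. Condition (D) restricts neither $\theta$ nor $w$.

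**Theorem 1** *Either assume (S) and use $\|\cdot\|_{BL}$, or assume (D) and use $\|\cdot\|_{TV}$. With $\Delta$, $\hat M_n$ and $\hat X_n$ as in Section 2, we have:*

**a)** *If $\Delta<\infty$, then for every distribution in $\mathcal P$*

$$\limsup_{n\to\infty}|\hat M_n-M|\le\frac\Delta2\quad a.s.\tag{11}$$

**b)** *Let $0\le\rho<\Delta/2$, and let $\mu$ be any distribution on $\mathbb R^d$ without atoms. For every sequence of estimates $T_n$ there is a distribution in $\mathcal P$ with design $\mu$ such that*

$$\limsup_{n\to\infty}\mathbf P\{|T_n-M|>\rho\}>\frac13.\tag{12}$$

**c)** *If $\Delta=0$, then for every distribution in $\mathcal P$ for which $m_\theta$ agrees mod $\mu$ with a uniformly continuous function $m$,*

$$m(\hat X_n)\to M\quad a.s.\tag{13}$$

*Without (S) or (D), parts a) and c) remain true for $\|\cdot\|_{BL}$, and part b) remains true for $\|\cdot\|_{TV}$.*

Call $M$ *estimable* if some estimate converges to $M$ in probability throughout $\mathcal P$. Under (S) or (D), this happens if and only if $\Delta=0$, and then (2) holds. For convex models the criterion takes a familiar form. In the next result, continuity and semicontinuity refer to sequences in $\mathcal Q$ that converge in the sense of (4).

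**Corollary 1** *Let $\mathcal Q$ be convex, and assume (S) or (D) with the corresponding norm.*

**a)** *$M$ is estimable if and only if $\theta$ is lower semicontinuous and*

$$\theta(\lambda Q+(1-\lambda)Q')\le\max\{\theta(Q),\theta(Q')\}\qquad(Q,Q'\in\mathcal Q,\ 0<\lambda<1).\tag{14}$$

**b)** *The essential supremum and the essential infimum of $m_\theta$ are both estimable if and only if $\theta$ is continuous and all sets $\{\theta=t\}$ are convex.*

**c)** *Let $\mathcal H$ be a shift-invariant set of distributions on $\mathbb R^k$. The hypothesis "$Q_x\in\mathcal H$ mod $\mu$" has a test that is consistent for all distributions of $(X,Y)$ if and only if $\mathcal H$ is convex and weakly closed.*

Inequality (14) excludes Simpson's paradox: a pooled population never has a larger value than each of its parts. Convexity of the level sets is Osband's necessary condition for $\theta$ to minimize an expected loss, and it is also sufficient under regularity assumptions; see Gneiting (2011) and Steinwart et al. (2014).

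By part c), one can test whether the conditional laws have densities bounded by a given constant. One cannot test whether they are normal, symmetric, unimodal or free of atoms, or whether they have independent coordinates. For this last example, compare Shah and Peters (2020) on tests with a uniform level and Boeken et al. (2026) on tests with open decision regions.

Next we settle the question of integrability for the regression function.

**Corollary 2** *Let $k=1$ and $w(y)\ge|y|$. Let $\mathcal Q$ consist of all $Q$ with $Qw<\infty$, and let $\theta$ be the mean. If*

$$\frac{w(y)}{|y|}\to\infty\qquad(y\to-\infty),\tag{15}$$

*then $\Delta_{BL}=0$, so (2) holds throughout $\mathcal P$. If (15) fails, then $\Delta_{TV}=\infty$, and no estimate satisfies (3) with a finite $\rho$, even among bounded regression functions.*

Thus $|y|\log_+|y|$ can be replaced by any superlinear function, and superlinearity is needed only in the lower tail. Under $\mathbf E|Y|<\infty$ alone, no estimate is universally consistent.

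**Corollary 3** *Let $w=0$. In each of the following cases $\Delta_{TV}=\Delta_{BL}$, and the smallest $\rho$ in (3) is as stated.*

| | Model | Functional | Smallest $\rho$ |
|---|---|---|---|
| (i) | all laws on $\mathbb R$ | $\min\{y:Q((-\infty,y])\ge\alpha\}$, $0<\alpha<1$ | $0$ |
| (ii) | all laws on $[0,1]$ | minus the variance | $0$ |
| (iii) | all laws on $[0,1]$ | the variance | $1/8$ |
| (iv) | all laws on $[0,1]^2$ | the smaller of the two means | $1/4$ |
| (v) | all laws of $(A,V)\in\{0,1\}\times[0,1]$ with $\eta\le Q\{A=1\}\le1-\eta$, where $0<\eta<1/2$ | $\mathbf E_Q\{V\mid A=1\}-\mathbf E_Q\{V\mid A=0\}$ | $1/2-\eta$ |

So the smallest conditional variance is estimable, whereas for the largest one no estimate has a better universal guarantee than the constant $1/8$. In (v), $M$ is the largest conditional treatment effect in an unconfounded observational study. If the propensity score $e(x)$ is known, then $m_\theta$ is the regression function of the bounded variable $AV/e(X)-(1-A)V/(1-e(X))$, and the error drops to zero. Knowledge of the propensity score therefore decides whether a universally consistent estimate exists at all.

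**Remark 2.** Neither norm gives the answer in all models. Let $w=0$.

- For the mass of the largest atom, on all laws on $\mathbb R$, condition (S) holds. Here $\Delta_{TV}=0$ and $\Delta_{BL}=1$, so the optimal error is $1/2$.
- For $\theta(Q)=Q(\{0\})$, on the laws carried by $\{0,1,\frac12,\frac13,\dots\}$, condition (D) holds. Again $\Delta_{TV}=0$ and $\Delta_{BL}=1$, but the optimal error is $0$.

When neither condition holds, we only know that the optimal error lies between $\Delta_{TV}/2$ and $\Delta_{BL}/2$.

**Remark 3.** For $w=0$, the proof of (16) below gives $\mathbf P\{L_n>M\}\le ne^{-\sqrt n/2}$ for every distribution in $\mathcal P$. Under (S) or (D), the mere existence of a pointwise consistent estimate thus implies the existence of distribution-free lower confidence bounds that converge to $M$ almost surely.

**Remark 4.** A single replication removes the need for (14). Let $w=0$, let $\theta$ be weakly lower semicontinuous on any model, and suppose that two conditionally independent responses are observed at each design point. The new model is $\{Q\otimes Q:Q\in\mathcal Q\}$. Suppose that mixtures $\sum_l\lambda_l\,Q_l\otimes Q_l$ with $\theta(Q_l)\le t$ converge weakly to $Q\otimes Q$. Integrating $(f(y)-Qf)(f(y')-Qf)$ gives $\sum_l\lambda_l(Q_lf-Qf)^2\to0$ for every bounded continuous $f$. Every weak neighborhood of $Q$ then contains some component $Q_l$, so $\theta(Q)\le t$. Hence $\Delta_{BL}=0$, and the errors in (iii)–(v) disappear.

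## 4 Proofs

We use the following case of Theorem 2 in Fan (1953). Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $C$ be a nonempty convex set. If $H:K\times C\to\mathbb R$ is affine in each argument and continuous in the first, then

$$\max_{f\in K}\inf_{R\in C}H(f,R)=\inf_{R\in C}\max_{f\in K}H(f,R).$$

**Proof of Lemma 1.** If $\mathcal Q_t$ is empty, take the constant functions $1,2,\dots$. Otherwise fix $Q\in\mathcal Q$ with $\theta_*(Q)>t$, and fix $c>0$. Since $Q$ is not reachable from level $t$, there is $\gamma>0$ such that $\|Q-R\|\ge\gamma$ for all $R\in co(\mathcal Q_t)$ with $Rw\le c$. Consequently

$$Rw+\frac c\gamma\,\|Q-R\|\ge c\qquad\text{for all }R\in co(\mathcal Q_t).$$

Let $K$ be $c/\gamma$ times the set of functions that defines the norm.

- For $\|\cdot\|_{BL}$, the set $K$ is compact under locally uniform convergence by the Arzelà–Ascoli theorem. Integration against a distribution is continuous on $K$ by dominated convergence.
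- For $\|\cdot\|_{TV}$, with dominating measure $\nu$, regard $K$ as a ball of $L_\infty(\nu)$. It is weak\* compact, and integration against $Q$ or against any $R\in co(\mathcal Q_t)$ is weak\* continuous.

Apply the minimax theorem to $H(f,R)=Rw+Qf-Rf$. It yields $f_0\in K$ with

$$Rw+Qf_0-Rf_0\ge c\qquad\text{for all }R\in co(\mathcal Q_t).$$

Hence $f=f_0-Qf_0+c$ is a certificate of level $t$ with $Qf=c$. For the norm $\|\cdot\|_{BL}$ it is Lipschitz continuous.

For $N\in\mathbb N$ consider the sets $\{Q\in\mathcal Q:Qf>N\}$, where $f$ runs through the certificates of level $t$. For $\|\cdot\|_{BL}$ use only the Lipschitz ones. These sets are open in $(\mathcal Q,\|\cdot\|)$, and we have just shown that they cover $\{\theta_*>t\}$. In both cases $(\mathcal Q,\|\cdot\|)$ is a separable metric space, so countably many of the sets suffice. Let $\mathcal F_t$ consist of the corresponding certificates for all $N$, together with the zero function. $\square$

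**Proof of Theorem 1. a)** Fix a distribution in $\mathcal P$ and put $W=\mathbf E\,w(Y)$. Call an index $j$ *false* if $m_\theta\le t_j$ mod $\mu$ on $G_j$. We first show that, with probability one,

$$\text{no false index is accepted at time }n,\text{ for all sufficiently large }n.\tag{16}$$

If $j$ is false, then (6) and (8) give

$$\mathbf E\,g_j(X,Y)\le\int_{G_j}Q_xw\ \mu(dx)\le W.$$

If also $\sup|g_j|\le n^{1/4}$, then by Hoeffding's inequality

$$\mathbf P\Big\{\frac1n\sum_{i=1}^ng_j(X_i,Y_i)>W+1\Big\}\le e^{-\sqrt n/2}.$$

At most $n$ indices are considered at time $n$, and $\sum_nne^{-\sqrt n/2}<\infty$. By the Borel–Cantelli lemma, almost surely none of these events occurs for large $n$. By the strong law of large numbers, $\frac1n\sum_{i=1}^nw(Y_i)\ge W-1$ for large $n$. Together with (9) this proves (16).

Every index with $t_j\ge M$ is false. So (16) implies that, almost surely, $L_n<M$ for large $n$.

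Next we show that for every rational $t<M-\Delta$ and every $h>0$ there is an index $j$ with

$$t_j=t,\qquad h_j\le h\qquad\text{and}\qquad\mathbf E\,g_j(X,Y)>W+2.\tag{17}$$

Since $t+\Delta<M$, the set of $x$ with $Q_x\in\mathcal Q$ and $\theta(Q_x)>t+\Delta$ is not contained in a $\mu$-null set. Every such $x$ satisfies $\theta_*(Q_x)>t$. By (7), the Borel set

$$S=\Big\{x:\ \sup_{f\in\mathcal F_t}Q_xf=\infty\Big\}$$

therefore has positive measure. Choose a dyadic cube $C$ of diameter at most $h$ with $\mu(S\cap C)>0$. Then choose $c$ with $c\,\mu(S\cap C)>W+2$.

Write $\mathcal F_t=\{f_1,f_2,\dots\}$. Let $S_l$ be the set of $x\in S\cap C$ for which $l$ is the first index with $Q_xf_l>c$. The Borel sets $S_l$ partition $S\cap C$. Hence for some $r$

$$\sum_{l=1}^r\mathbf E\{1_{S_l}(X)f_l(Y)\}\ge c\sum_{l=1}^r\mu(S_l)>W+2.$$

The finite unions of dyadic subcubes of $C$ form an algebra that generates the Borel subsets of $C$. So $S_1,\dots,S_r$ can be approximated arbitrarily well in $\mu$-measure by disjoint members of this algebra. As $f_1,\dots,f_r$ are bounded, the strict inequality survives a sufficiently good approximation. The resulting function has the form (8), which proves (17).

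By the strong law of large numbers, an index satisfying (17) is almost surely accepted for all large $n$. Letting $t\uparrow M-\Delta$ through the rationals, we obtain

$$M-\Delta\le\liminf_{n\to\infty}L_n\le\limsup_{n\to\infty}L_n\le M\quad a.s.$$

This gives (11). Only Lemma 1 was used, so for $\|\cdot\|_{BL}$ no condition on the model is needed.

**b)** Let $\mathcal P_\mu$ be the set of distributions in $\mathcal P$ with design $\mu$, and suppose that (12) fails for all of them. Since $2\rho<\Delta$, there are $Q\in\mathcal Q$ and $t\in\mathbb R$ such that $Q$ is reachable from level $t$ and

$$s:=\theta(Q)>t+2\rho.$$

Fix $R_1,R_2,\dots$ as in (4), and put $c=\sup_iR_iw$. Choose $\epsilon>0$ with $\rho+\epsilon<(s-t)/2$. Let $\phi_n$ be the indicator of $\{T_n>(s+t)/2\}$, regarded as a function of the data. By our supposition, every $P\in\mathcal P_\mu$ satisfies

$$\liminf_{n\to\infty}P^n\phi_n\ge\frac23\ \text{ if }M(P)\ge s-\epsilon,\qquad\limsup_{n\to\infty}P^n\phi_n\le\frac13\ \text{ if }M(P)\le t+\epsilon.\tag{18}$$

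We derive a contradiction in three steps.

*Step 1: Dithering.* We construct measurable functions $\psi_n$ with values in $[0,1]$ such that every $P\in\mathcal P_\mu$ satisfies

$$\liminf_{n\to\infty}P^n\psi_n\ge\frac23\ \text{ if }M(P)\ge s,\qquad\limsup_{n\to\infty}P^n\psi_n\le\frac13\ \text{ if }M(P)\le t.\tag{19}$$

For $\|\cdot\|_{TV}$ we take $\psi_n=\phi_n$, and no condition on the model is needed. For $\|\cdot\|_{BL}$ we use (S) to achieve in addition that

$$\psi_n\text{ is continuous in }(y_1,\dots,y_n)\text{ whenever }x_1,\dots,x_n\text{ are distinct.}\tag{20}$$

Choose $r_0\in(0,1]$ such that shifts by $|a|\le r_0$ change $\theta$ by at most $\epsilon$. Let $C_1,C_2,\dots$ enumerate all dyadic cubes. Let $U_1,U_2,\dots$ be independent and uniformly distributed on $\{a\in\mathbb R^k:|a|\le r_0\}$. Define the random function

$$Z(x)=\sum_{l=1}^\infty2^{-l}\,U_l\,1_{C_l}(x),$$

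which satisfies $|Z(x)|\le r_0$ for all $x$. Put

$$\psi_n\big((x_i,y_i)_{i\le n}\big)=\mathbf E\,\phi_n\big((x_i,\,y_i+Z(x_i))_{i\le n}\big).$$

This function is measurable by Fubini's theorem.

Let $P\in\mathcal P_\mu$. For a realization $z$ of $Z$, let $P[z]$ be the law of $(X,Y+z(X))$. Its conditional laws are $Q_x*\delta_{z(x)}$. So (S) gives $P[z]\in\mathcal P_\mu$ and $|M(P[z])-M(P)|\le\epsilon$. Moreover,

$$P^n\psi_n=\mathbf E\{P[Z]^n\phi_n\}.$$

Now (19) follows from (18) and Fatou's lemma, applied to $P[Z]^n\phi_n$ and to $1-P[Z]^n\phi_n$.

Let $x_1,\dots,x_n$ be distinct. For each $i$ there is a cube $C_{l_i}$ that contains $x_i$ and none of the other points. Given all $U_l$ with $l\notin\{l_1,\dots,l_n\}$, each $Z(x_i)$ equals $2^{-l_i}U_{l_i}$ plus a constant. Hence $(Z(x_1),\dots,Z(x_n))$ has a Lebesgue density $p$ on $\mathbb R^{kn}$. With $y=(y_1,\dots,y_n)$ we get

$$\psi_n\big((x_i,y_i)_{i\le n}\big)=\int\phi_n\big((x_i,v_i)_{i\le n}\big)\,p(v-y)\,dv.$$

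Translation is continuous in $L_1$, which proves (20).

*Step 2: Replacing a mixture by its components.* Let $P$ be any distribution with design $\mu$. Suppose that on a Borel set $B$ with $\mu(B)>0$ its conditional law is a fixed mixture

$$R=\sum_{l=1}^r\lambda_lQ^{(l)},\qquad\lambda_1,\dots,\lambda_r>0.$$

Since $\mu(\cdot\mid B)$ has no atoms, there are Borel maps $\xi_1,\xi_2,\ldots:B\to\{1,\dots,r\}$ that are independent under $\mu(\cdot\mid B)$, each with law $(\lambda_l)$. Let $P_{(N)}$ arise from $P$ by changing the conditional law at $x\in B$ to $Q^{(\xi_N(x))}$. This does not change $\int_BQ_xw\,\mu(dx)$. We claim that for every $n$

$$P_{(N)}^n\psi_n\to P^n\psi_n\qquad(N\to\infty).\tag{21}$$

Let $q_l=dQ^{(l)}/dR$. Then $0\le q_l\le1/\lambda_l$ and $\sum_l\lambda_lq_l=1$ hold $R$-almost everywhere. The density $D_N$ of $P_{(N)}$ with respect to $P$ equals $q_{\xi_N(x)}(y)$ for $x\in B$, and $1$ otherwise. For $N\ne N'$, independence of $\xi_N$ and $\xi_{N'}$ gives

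$$\int D_ND_{N'}\,dP=1-\mu(B)+\mu(B)\int\Big(\sum_l\lambda_lq_l\Big)^2dR=1.$$

Also $\int D_N\,dP=1$. It follows that the functions

$$\prod_{i=1}^nD_N(x_i,y_i)-1\qquad(N\in\mathbb N)$$

are pairwise orthogonal and uniformly bounded in $L_2(P^n)$. By Bessel's inequality, their inner products with $\psi_n$ tend to zero. This is (21).

*Step 3: Construction of a bad distribution.* Partition $\mathbb R^d$ into Borel sets $B_1,B_2,\dots$ with $\mu(B_j)=2^{-j}$. Start with $P_0=\mu\otimes Q$. We construct distributions $P_1,P_2,\dots$ with design $\mu$ and integers $n_1<n_2<\dots$ with three properties.

1. The conditional law of $P_j$ differs from that of $P_{j-1}$ only on $B_j$. There it lies in $\mathcal Q_t$ and satisfies $\int_{B_j}Q_xw\,\mu(dx)\le c\,\mu(B_j)$.
2. $P_{j-1}^{n_j}\psi_{n_j}\ge\frac23-2^{-j}$.
3. $|P_j^{n_l}\psi_{n_l}-P_{j-1}^{n_l}\psi_{n_l}|\le2^{-j}$ for $l=1,\dots,j$.

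Suppose that $P_{j-1}$ has been constructed. Its conditional law is $Q$ on $B_j\cup B_{j+1}\cup\cdots$ and lies in $\mathcal Q_t$ elsewhere. Thus $P_{j-1}\in\mathcal P_\mu$ and $M(P_{j-1})=s$. By (19) we can choose $n_j$, larger than its predecessors, with property 2.

Let $P'_i$ arise from $P_{j-1}$ by changing the conditional law on $B_j$ from $Q$ to $R_i$. We do not need $P_i'$ to belong to $\mathcal P$. For every $n$,

$$(P'_i)^n\psi_n\to P_{j-1}^n\psi_n\qquad(i\to\infty).\tag{22}$$

For $\|\cdot\|_{TV}$, the difference of the two sides is at most $n\|R_i-Q\|_{TV}$ in absolute value. For $\|\cdot\|_{BL}$, condition on the design points, which are almost surely distinct. The conditional law of the $n$ responses is then a product of weakly convergent factors, so it converges weakly. Hence (22) follows from (20) and dominated convergence.

By (22), fix $i$ such that passing from $P_{j-1}$ to $P_i'$ changes each of the $j$ expectations in property 3 by at most $2^{-j-1}$. Apply Step 2 to $P_i'$, with $B=B_j$ and with $R=R_i$ written as a mixture of members of $\mathcal Q_t$. By (21), a sufficiently large $N$ changes each of these expectations by at most another $2^{-j-1}$. The resulting distribution $P_j$ has properties 1 and 3.

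Finally, let $P_\infty$ have design $\mu$ and, on each $B_j$, the conditional law of $P_j$. Property 1 gives $\mathbf E\,w(Y)\le c$ under $P_\infty$, and $M(P_\infty)\le t$. In particular $P_\infty\in\mathcal P_\mu$. Since $\|P_\infty-P_j\|_{TV}\le2\cdot2^{-j}$, properties 2 and 3 give, for every $l$,

$$P_\infty^{n_l}\psi_{n_l}=\lim_{j\to\infty}P_j^{n_l}\psi_{n_l}\ge\frac23-2^{-l}-\sum_{j\ge l}2^{-j}=\frac23-3\cdot2^{-l}.$$

This contradicts the second half of (19).

**c)** Let $\Delta=0$. By (17), the strong law of large numbers and the definition of $J_n$,

$$\liminf_{n\to\infty}\,(t_{J_n}-h_{J_n})\ge M\quad a.s.$$

By (16), almost surely $J_n$ is not false for large $n$, and so $t_{J_n}<M$. Hence $t_{J_n}\to M$ and $h_{J_n}\to0$. As $J_n$ is not false and $m\le M$ mod $\mu$, the set $G_{J_n}$ contains a point $x_n$ with $t_{J_n}<m(x_n)\le M$. Thus $m(x_n)\to M$. Since $|\hat X_n-x_n|\le h_{J_n}$, uniform continuity yields (13). $\square$

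**Proof of Corollary 1. a)** The condition $\Delta=0$ says that every $Q$ reachable from level $t$ satisfies $\theta(Q)\le t$. Taking a constant sequence of mixtures in (4) gives (14). Taking $R_i\in\mathcal Q_t$ gives lower semicontinuity. Conversely, (14) implies $co(\mathcal Q_t)=\mathcal Q_t$, and lower semicontinuity then gives $\Delta=0$.

**b)** Apply a) to $\theta$ and to $-\theta$. Both problems are estimable if and only if $\theta$ is continuous and all sets $\{\theta\le t\}$ and $\{\theta\ge t\}$ are convex. In that case the level sets are convex, being intersections of convex sets.

Conversely, let $\theta$ be continuous with convex level sets. Suppose that $\theta$ is larger at an inner point of a segment than at both ends. By the intermediate value theorem, some smaller value is attained on both sides of that point. This contradicts convexity of the corresponding level set. The same argument applies to $-\theta$.

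**c)** Let $\mathcal Q$ consist of all distributions, let $w=0$, and let $\theta$ be the indicator of the complement of $\mathcal H$. Then (S) holds and $M\in\{0,1\}$, with $M=0$ exactly under the hypothesis. Consistent estimation and consistent testing are equivalent by rounding. Now apply a). $\square$

**Proof of Corollary 2.** Assume (15). Let $R_i\in co(\mathcal Q_t)$ converge weakly to $Q\in\mathcal Q$, with $R_iw\le c$. For $L>0$ put

$$\tau_L(y)=\max\{-L,\min\{y,L\}\},\qquad\epsilon_L=\sup_{y<-L}\frac{|y|}{w(y)}.$$

Then $\tau_L(y)\le y+\epsilon_Lw(y)$ for all $y$. Therefore

$$Q\tau_L=\lim_{i\to\infty}R_i\tau_L\le t+\epsilon_Lc.$$

Letting $L\to\infty$ gives $\theta(Q)\le t$. Hence $\Delta_{BL}=0$.

If (15) fails, there are $y_i\to-\infty$ with $\sup_iw(y_i)/|y_i|<\infty$. For any $t<0$ and all $i$ with $y_i<t$, the distribution

$$R_i=\Big(1-\frac t{y_i}\Big)\delta_0+\frac t{y_i}\,\delta_{y_i}$$

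has mean $t$. Moreover $\|R_i-\delta_0\|_{TV}\to0$ and $\sup_iR_iw<\infty$. Thus $\theta_*(\delta_0)=-\infty$ and $\Delta_{TV}=\infty$.

In the proof of Theorem 1 b), take $Q=\delta_0$ and treat each $R_i$ as a mixture with a single component. That proof then uses the behavior of $T_n$ only under $P_0,P_1,\dots$ and $P_\infty$. Their regression functions take only the values $0$ and $t$. $\square$

**Proof of Corollary 3.** By the last sentence of Theorem 1, it suffices to bound $\Delta_{BL}$ from above and $\Delta_{TV}$ from below.

(i) The set $\mathcal Q_t=\{Q:Q((-\infty,t])\ge\alpha\}$ is convex and weakly closed, so $\Delta_{BL}=0$.

(ii) Minus the variance is convex and weakly continuous on the laws on $[0,1]$, so $\Delta_{BL}=0$.

(iii) Since $0\le\theta\le1/4$, we have $\Delta_{BL}\le1/4$. The mixture $(\delta_0+\delta_1)/2$ shows that $\Delta_{TV}\ge1/4$.

(iv) The set $\mathcal Q_t$ is empty for $t<0$. For $t\ge0$, the sum of the two means is at most $1+t$ on $\mathcal Q_t$. The same bound holds for every $Q$ reachable from level $t$, so $\theta(Q)-t\le(1-t)/2\le1/2$. The mixture $(\delta_{(1,0)}+\delta_{(0,1)})/2$ shows that $\Delta_{TV}\ge1/2$.

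(v) The model is convex and $\theta$ is weakly continuous on it. So for the upper bound it suffices to show that $\theta(R)-t\le1-2\eta$ for $R\in co(\mathcal Q_t)$.

Let the components of $R$ have weights $\lambda_l$, probabilities $e_l$ of $\{A=1\}$, and means $v_l\in[0,1]$ of $V$ given $A=0$. Their means of $V$ given $A=1$ are at most $v_l+t$. With $p=\sum_l\lambda_le_l$,

$$\theta(R)-t\le\sum_l\lambda_lv_l\Big(\frac{e_l}p-\frac{1-e_l}{1-p}\Big)\le\frac{\sum_l\lambda_l(e_l-p)_+}{p(1-p)}.$$

By convexity, $(e-p)_+\le(1-\eta-p)(e-\eta)/(1-2\eta)$ for $e\in[\eta,1-\eta]$. Also $(1-\eta-p)(p-\eta)=p(1-p)-\eta(1-\eta)$. Hence

$$\theta(R)-t\le\frac1{1-2\eta}\Big(1-\frac{\eta(1-\eta)}{p(1-p)}\Big)\le\frac{1-4\eta(1-\eta)}{1-2\eta}=1-2\eta.$$

For the lower bound, take one law with $V=1$ and $Q\{A=1\}=1-\eta$, and another with $V=0$ and $Q\{A=1\}=\eta$. Both have $\theta=0$, while their mixture with equal weights has $\theta=1-2\eta$. $\square$

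## References

[1] Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* **27**, pp. 1115–1122.

[2] Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics* **14**, pp. 3487–3524.

[3] Blanchard, G., Lee, G. and Scott, C. (2010). Semi-supervised novelty detection. *Journal of Machine Learning Research* **11**, pp. 2973–3009.

[4] Boeken, P., Skapinakis, E., Genin, K. and Mooij, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

[5] Chernozhukov, V., Lee, S. and Rosen, A. M. (2013). Intersection bounds: estimation and inference. *Econometrica* **81**, pp. 667–737.

[6] Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Annals of Statistics* **22**, pp. 106–117.

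[7] Devroye, L. (1978). The uniform convergence of nearest neighbor regression function estimators and their application in optimization. *IEEE Transactions on Information Theory* **24**, pp. 142–151.

[8] Devroye, L. and Lugosi, G. (2002). Almost sure classification of densities. *Journal of Nonparametric Statistics* **14**, pp. 675–698.

[9] Donoho, D. L. (1988). One-sided inference about functionals of a density. *Annals of Statistics* **16**, pp. 1390–1420.

[10] Dudley, R. M. (2002). *Real Analysis and Probability.* Cambridge University Press, Cambridge.

[11] Enss, G. C., Götz, B., Kohler, M., Krzyżak, A. and Platz, R. (2014). Nonparametric estimation of a maximum of quantiles. *Electronic Journal of Statistics* **8**, pp. 3176–3192.

[12] Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences* **39**, pp. 42–47.

[13] Gneiting, T. (2011). Making and evaluating point forecasts. *Journal of the American Statistical Association* **106**, pp. 746–762.

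[14] Kohler, M., Krzyżak, A. and Walk, H. (2011). Estimation of the essential supremum of a regression function. *Statistics & Probability Letters* **81**, pp. 685–693.

[15] Larsson, M., Ramdas, A. and Ruf, J. (2026). A complete characterization of testable hypotheses. arXiv:2601.05217.

[16] Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Annals of Mathematical Statistics* **31**, pp. 140–150.

[17] Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* **16**, pp. 285–319.

[18] Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* **48**, pp. 1514–1538.

[19] Steinwart, I., Pasin, C., Williamson, R. and Zhang, S. (2014). Elicitation and identification of properties. *Proceedings of the 27th Conference on Learning Theory*, pp. 482–526.
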